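# The Minimax Regret of Transfer $Q$-Learning: An Exponent Set by the Discount Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Offline-to-online transfer $Q$-learning uses a source task to reduce regret in a target task with similar rewards. For $p$ features, a reward shift of $\ell_1$ norm $h$ and plentiful source data, Chen, Li and Jordan obtained a regret bound with leading term $N(h^2\log p/N)^{1/5}$ over $N$ episodes. We determine the minimax regret in this high-dimensional regime. With $M$ actions, discount factor $\gamma<1$ and a horizon at least logarithmic in $N$, it has order
$$N\Big(\frac{h^2\log p}{N}\Big)^{1/\alpha},\qquad \alpha=\max\{4,\;5+4\log_M\gamma\}.$$
The exponent of $N$ is therefore $3/4$ when $M\gamma^4\le1$, and it rises continuously to $4/5$ as $\gamma\to1$. Our bounds match up to constants, except at two values of $\gamma$ where they differ by $(\log N)^{3/2}$. Without discounting, regret of order $N^{4/5}$ is unavoidable with two actions and $\frac15\log_2N$ stages, even when the source MDP and the target transitions are known. The results also cover $\ell_q$ shifts and exact sparsity.

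## 1 Introduction

In high-dimensional regression, the benefit of transfer is described by a minimax rate. A large source sample reduces the problem to estimating the contrast between tasks, and a contrast of $\ell_1$ norm $h$ is learned from $n$ target observations with squared error $h\sqrt{\log p/n}$ [13]. Chen, Li and Jordan [4] carried this approach to finite-horizon Markov decision processes (MDPs) with a sparse linear $Q^*$-function. Later work treats transition shifts, richer function classes and joint estimation [3, 5, 16].

We study the online problem posed in [4]. Their algorithm explores the target task, combines these data with the source data, and commits to a greedy policy. With a large source sample, the leading term of its regret bound is $N^{4/5}h^{2/5}(\log p)^{1/5}$. Their single-task benchmark for sparsity $s$ is $N^{2/3}(s\log p)^{1/3}$. No lower bound accompanies either rate.

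One might attribute both exponents to committing early. One-stage problems with few actions and norm-bounded linear rewards have regret $N^{3/4}$ [1, 7]. Sparse linear MDPs in which the uniform policy gives a well-conditioned design admit regret $\sqrt N$ [12]. The $N^{2/3}$ and linear lower bounds for sparse models [8, 9, 11] use action sets that grow with the dimension. Recent lower bounds for offline-to-online learning concern tabular or low-dimensional models and give square-root rates [14, 19, 21]. None of these settles the model of [4], which combines a fixed action set, a well-conditioned design and transitions that need not be linear.

We make three contributions. First, we construct MDPs in this model on which the exponents $4/5$ and $2/3$ cannot be improved, with two actions, no discounting and a logarithmic horizon. Second, we give an algorithm that keeps learning after exploration. Given enough source data, it lowers the exponents to $3/4$ and $1/2$ at every fixed horizon. Third, we show that the two analyses meet for every $\gamma<1$, which gives the minimax regret jointly in $N$, $p$, $s$, $h$ and the horizon.

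Several ingredients have precedents. A costly but informative action drives the lower bounds of Hao et al. [8, 9]. Bubeck and Munos [2] found a change of regime at $M\gamma^2=1$ for simple regret in open-loop planning, where branching also competes with discounting. The difficulty of detecting a sparse regression signal is classical for nonadaptive designs [10]. Our algorithm combines policy elimination [6] with minimum-distance estimation [20].

**Organization.** Section 2 states the model and Section 3 the algorithm. Section 4 gives the lower and upper bounds, Section 5 evaluates the exponents, and Section 6 concludes. All proofs are in Appendix A.

## 2 Formulation of the Transfer Problem

Consider an episodic MDP with a finite state space of arbitrary size, actions $[M]$ with $M\ge2$, horizon $T$ and discount factor $\gamma\in(0,1]$. At stage $t$ the learner observes $S_t$, chooses $A_t$ and receives a random reward $R_t\in[-1,1]$. Write
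$$H=\sum_{t=1}^T\gamma^{t-1},\qquad J(\pi)=\mathbb E^\pi\sum_{t=1}^T\gamma^{t-1}R_t,\qquad J^*=\max_\pi J(\pi).$$
The optimal value functions are $Q_t^*$ and $V_t^*$. The exploration policy $\pi_e$ chooses actions uniformly.

### 2.1 Target and source tasks

The target and the source have mean rewards $r_t^{(0)}$ and $r_t^{(1)}$. They share their initial law and transitions. Quantities without a task superscript refer to the target.

The learner receives $N_{\rm src}$ independent source trajectories generated by $\pi_e$, where $N_{\rm src}=\infty$ means that the source MDP is known. It then plays $N$ target episodes and incurs
$$\mathrm{Regret}_N=NJ^*-\mathbb E\sum_{i=1}^N\sum_{t=1}^T\gamma^{t-1}R_{t,i}.$$
This is the usual loss in value. It is also the quantity through which the regret proof in [4] proceeds.

### 2.2 Sparsity and reward similarity

As in [4], the known features have the form $w(S,a)=e_a\otimes\phi(S)\in\mathbb R^p$. We take their entries in $[-1,1]$ and write $w_t=w(S_t,A_t)$. For a fixed $q\in(0,1]$ and all $t\in[T]$, we require
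$$Q_t^*=w^\top\theta_t,\quad \|\theta_t\|_0\le s,\qquad r_t^{(0)}-r_t^{(1)}=w^\top\delta_t,\quad\|\delta_t\|_q\le h.\tag{1}$$
Put $L=\log p$. The regression rate associated with (1) is [13, 17]
$$\rho(n)=\min\Big\{h,\;\;h^{q/2}\Big(\frac Ln\Big)^{(2-q)/4},\;\;\sqrt{\frac{sL}{n}}\Big\},\qquad \rho(0)=h.\tag{2}$$

## 3 An Elimination Algorithm for Online Transfer

### 3.1 Two ways to learn a stage

The following informal calculation motivates the rate. The learner can pay for $n$ exploration episodes and estimate $\delta_t$ to accuracy $\rho(n)$. It can also randomize among policies that already look nearly optimal, at little extra cost. There are $M^t$ action sequences up to stage $t$, so $N$ such episodes may be worth only $N/M^t$ observations. An error at stage $t$ is discounted by about $\gamma^t$. We therefore define
$$\Psi_t^{\rm paid}=\min_{n\ge0}\{n+N\gamma^t\rho(n)\},\qquad \Psi_t^{\rm free}=N\gamma^t\rho(N/M^t),$$
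$$\Psi=\max_{t\in[T]}\,\min\{\Psi_t^{\rm paid},\Psi_t^{\rm free}\}.\tag{3}$$
Section 4 shows that $\Psi$ is the minimax rate.

### 3.2 Offline-to-online transfer

The algorithm learns late stages from exploration and early stages from subsequent play. Set
$$n_e=\lceil\Psi\rceil,\qquad \psi_t=N\gamma^t\rho(n_e\vee NM^{-t}),\qquad \mathcal T=\{1\}\cup\{t\in[T]:NM^{-t}>n_e\vee (L/h^2)\}.$$
Let $\omega$ be the probability vector with $\omega_t\propto\psi_t^{2/3}\mathbf 1(t\in\mathcal T)$. For a sufficiently large constant $C_1$, let
$$\mathrm{err}(m)=C_1\sum_{t=1}^T\gamma^{t-1}\rho(n_e\vee\omega_tmM^{-t}).\tag{4}$$
The finite policy class $\Pi$, the mixtures and the estimators used below are specified in Appendix A.2.

> **Algorithm 1: Explore, transfer and eliminate**
>
> *Exploration.* Play $\pi_e$ for $n_e$ episodes and estimate every $\delta_t$.
>
> *Transfer.* Add the estimated shifts to the source values to obtain $\hat J$. Let $\Pi_1$ contain the policies in $\Pi$ whose $\hat J$ is within $2\,\mathrm{err}(1)$ of the maximum.
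>
> *Elimination.* For $j=1,2,\dots$, until $N$ episodes have been played:
>
> 1. For each $t\in\mathcal T$, choose a mixture $\nu_t$ on $\Pi_j$ with small importance-sampling variance at stage $t$.
> 2. Play $2^j$ episodes. In each, use $\pi_e$ with probability $1/N$, and otherwise draw a policy from $\sum_t\omega_t\nu_t$.
> 3. Re-estimate $\delta_t$ from these episodes if $\omega_t2^jM^{-t}>n_e$, and update $\hat J$.
> 4. Let $\Pi_{j+1}$ contain the policies in $\Pi_j$ whose $\hat J$ is within $2\,\mathrm{err}(2^j)$ of the maximum over $\Pi_j$.

The algorithm uses the class parameters and is not computationally efficient. Its role is to identify the attainable regret.

## 4 Theoretical Results

Fix constants $0<\lambda\le1/(4M^2)$ and $\Lambda\ge1$.

**Assumption 4.1 (Design).** For every stage $t$ and policy $\pi$,
$$\Sigma_t:=\mathbb E^{\pi_e}[w_tw_t^\top]\succeq\lambda I,\qquad \mathbb E^\pi[w_tw_t^\top]\preceq\Lambda I.$$

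The first inequality is the eigenvalue condition of [4]. The second extends their upper bound on the design to the policies played after exploration.

Let $\Omega_q(s,h)$ be the class of instances satisfying (1) and Assumption 4.1, and let $\mathcal R^*$ be the minimax regret over this class. Throughout, $p$ is a multiple of $M$, $N$ exceeds a constant depending only on $M$, and
$$3\le T\le N,\qquad p\ge N^2,\qquad M+2\le s\le p,\qquad 1/N\le h\le1.\tag{5}$$

### 4.1 Lower bound

**Theorem 4.2 (Regret of any algorithm).** There is $c>0$, depending only on $M$, such that for every $\gamma\in(0,1]$ and every $N_{\rm src}\le\infty$,
$$\mathcal R^*\ge c\,\gamma\,\Psi .$$

The hard instances have sub-Gaussian features under every policy, a sparse linear source $Q^*$-function, and identical source and target covariances. Thus the covariance-similarity condition of [4] holds with constant zero.

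The construction hides a weak reward signal at one leaf of a tree. The main obstacle is Assumption 4.1, which general lower bounds for linear $Q^*$ such as [18] do not impose. The route to the hidden leaf is encoded by one coefficient of $\theta_t$ per stage, and uniform exploration must give every coordinate constant variance. We arrange for this coefficient to be the value of a later bet, which is profitable only to a learner who already knows the signal. The coefficient then has a well-conditioned feature but leaves almost no trace in the observed rewards.

### 4.2 Matching upper bound

Call $\gamma$ *critical* if it equals $M^{-1/2}$ or $M^{-(2-q)/4}$.

**Theorem 4.3 (Regret of Algorithm 1).** There is $C$, depending only on $(M,\gamma,q,\lambda,\Lambda)$, such that the following holds. If $N_{\rm src}\ge C(NM^T)^{14}s\log p$, then on every instance in $\Omega_q(s,h)$,
$$\mathrm{Regret}_N\le\begin{cases}CH\,\Psi,&\gamma\text{ not critical},\\ C\{H+(T\wedge\log N)^{3/2}\}\,\Psi,&\gamma\text{ critical}.\end{cases}$$

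For noncritical $\gamma<1$, the two theorems give $\mathcal R^*\asymp\Psi$ uniformly over (5). For $\gamma=1$ they match within a factor $T$. The source sample size is polynomial when $T=O(\log N)$, and we have not optimized it.

**Corollary 4.4 (Explicit rates).** Let $q=1$ and consider either of two regimes:

- **(a)** $(L/N)^{1/4}\le h\le s\sqrt{L/N}$. Put $b=4$ and $\zeta=h^2L/N$.
- **(b)** $h=1$ and $N\ge s^3L$. Put $b=2$ and $\zeta=sL/N$.

Let $\alpha=\max\{b,\;b+1+b\log_M\gamma\}$. With constants depending only on $M$ and $\gamma$,
$$\Psi\asymp\begin{cases}N\zeta^{1/b},&M\gamma^b\le1,\\ N\min\{(M\gamma^b)^{T/b}\zeta^{1/b},\;\zeta^{1/\alpha}\},&M\gamma^b>1.\end{cases}$$
In particular, $\Psi\asymp N\zeta^{1/\alpha}$ whenever $T\ge\alpha^{-1}\log_M(1/\zeta)$.

In regime (a), reward similarity is more informative than sparsity. In regime (b), sparsity determines the rate.

**Remark 4.5 (The exponent $4/5$).** The analysis in [4] treats $T$ as a constant. In that case the optimal regret in regime (a) is $N^{3/4}h^{1/2}(\log p)^{1/4}$. This improvement holds uniformly in the horizon, up to logarithms, exactly when $M\gamma^4\le1$. At the other extreme, if $M=2$, $\gamma=1$ and $T\ge\frac15\log_2(1/\zeta)$, every algorithm has worst-case regret at least
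$$c\,N^{4/5}h^{2/5}(\log p)^{1/5}.$$
This is the leading term of [4], including its powers of $h$ and $\log p$.

**Remark 4.6 (Single-task learning).** The lower bound also applies to a learner without source data. In regime (b), two actions, $\gamma=1$ and $T\ge\frac13\log_2N$ force regret $cN^{2/3}(s\log p)^{1/3}$. Hence the square-root regret available for sparse linear MDPs [12] does not extend to sparse linear $Q^*$-functions with only polynomial dependence on the horizon.

## 5 Numerical Illustration

The table evaluates the long-horizon exponent $1-1/\alpha$ from Corollary 4.4. The pair $M=9$, $\gamma=0.98$ is the one used in the sepsis application of [4].

| Regime | $M$ | $\gamma=0.5$ | $0.8$ | $0.9$ | $0.98$ | Bound in [4] |
|---|---|---|---|---|---|---|
| (a) | 2 | 0.750 | 0.750 | 0.772 | 0.795 | 0.800 |
| (a) | 9 | 0.750 | 0.782 | 0.792 | 0.799 | 0.800 |
| (b) | 2 | 0.500 | 0.576 | 0.629 | 0.660 | 0.667 |
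| (b) | 9 | 0.578 | 0.642 | 0.656 | 0.665 | 0.667 |

## 6 Conclusions

With a rich source, the minimax regret of transfer $Q$-learning is given by (3). For an $\ell_1$ reward shift, the exponent $4/5$ can be reduced to $3/4$ when the horizon is fixed or $M\gamma^4\le1$. Beyond that threshold, the possible improvement at long horizons shrinks continuously and vanishes at $\gamma=1$.

We have not determined the smallest source sample that attains this rate, or whether an efficient algorithm attains it. The logarithmic gap at the critical discount factors and the factor $T$ at $\gamma=1$ also remain.

## Appendix A: Proofs

The middle term of (2) is a weighted geometric mean of $h$ and $\sqrt{L/n}$. The function $\rho$ is nonincreasing and satisfies
$$\rho(n/\kappa)\le\sqrt\kappa\,\rho(n)\ \ (\kappa\ge1),\qquad \rho(n)=h\iff n\le L/h^2,\qquad \rho(n)\ge1/N\ \ (n\le N).\tag{6}$$
Splitting the minimum over $n$ at any $m\ge0$ gives
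$$\Psi_t^{\rm paid}\ge\min\{m,\,N\gamma^t\rho(m)\}.\tag{7}$$
In particular, $\gamma\le\Psi\le N$. Telescoping the Bellman equation gives
$$\mathrm{Regret}_N=\mathbb E\sum_{i,t}\gamma^{t-1}\{V_t^*(S_{t,i})-Q_t^*(S_{t,i},A_{t,i})\},\tag{8}$$
in which every term is nonnegative.

### A.1 Proof of Theorem 4.2

The theorem will follow from a bound for a single depth.

**Proposition A.1.** Let $n\in[N]$ and $d\in[T-2]$ satisfy $M^dn\ge N$. Even with a known source,
$$\mathcal R^*\ge c\,\gamma\min\{n,\,N\gamma^d\rho(n)\},$$
where $c>0$ depends only on $M$.

Decreasing $d$ strengthens the claim, so take the least $d\ge1$ with $M^dn\ge N$. Then $K:=M^d$ satisfies $N/n\le K\le MN/n$. Set
$$\epsilon=\min\Big\{\sqrt{\frac{L}{128n}},\frac h2\Big\},\qquad k=\min\Big\{s-M-1,\Big\lfloor\Big(\frac h{2\epsilon}\Big)^q\Big\rfloor\Big\},\qquad B=\Big\lfloor\frac p{2MKk}\Big\rfloor .$$
Considering each branch of the two minima shows that $1\le k^2\le32n$ and
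$$k\epsilon\le k^{1/q}\epsilon\le h/2,\qquad \epsilon\sqrt k\ge c\rho(n),\qquad Kk^2\le32MN\le32M\sqrt p.\tag{9}$$
For large $N$, it follows that $B\ge p/(4MKk)$ and $1+K+KkB\le p/M$.

Let $Z_k$ be a sum of $k$ independent uniform signs, and put $v=\epsilon\,\mathbb E\max(Z_k,0)$. Hölder's inequality and $\mathbb EZ_k^4\le3k^2$ give $\mathbb E|Z_k|\ge\sqrt{k/3}$. Hence
$$c\rho(n)\le v\le1/2.\tag{10}$$

**States.** A state consists of its stage and its vector $\phi\in\mathbb R^{p/M}$. At stages $2\le t\le d+2$, this vector has three designated parts:

- a bit $\iota$;
- a vector $z$, indexed by the words in $[M]^{t-2}$;
- a vector $x$, indexed by $[M]^d\times[k]\times[B]$.

We call $u\in[M]^d$ a *leaf*. The coordinates $(u,\cdot,\cdot)$ of $x$ form *block* $u$. A block is either zero or *active*, in which case it contains fresh independent uniform signs.

At stage 1, the only designated part is $\iota=1$. After stage $d+2$ there are none. At every stage, all remaining coordinates of $\phi$ are fresh uniform signs.

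**Transitions.** At stage 1, action $M$ leads to a branch called the *laboratory*. Every other action leads to the root of a *tree*.

In the tree, $\iota=0$ and $z$ is the indicator of the current word. The word is empty at stage 2, and each action is appended to it. Before stage $d+2$ we set $x=0$. On arrival at leaf $u$ at stage $d+2$, block $u$ is active with probability $1/4$, and all other blocks are zero.

In the laboratory, $\iota=1$, and a fair coin determines the type of each new state. In a *$z$-state*, $z$ consists of fresh signs and $x=0$. In an *$x$-state*, $z=0$ and the blocks are activated independently. At stage 2 each block has activation probability $1/2$. After action $a$ at a laboratory state at stage $t\in\{2,\dots,d+1\}$ with vector $z$, the activation probability of block $u$ is
$$\tfrac12\big\{1+\gamma^{d+1-t}\,z[u_{1:t-2}]\,\mathbf 1(a=u_{t-1})\big\}.\tag{11}$$

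**Rewards.** The unknowns are a leaf $U$ and indices $I_{t,g}\in[B]$, for $2\le t\le d+2$ and $g\in[k]$. Define
$$\xi_t=\epsilon\sum_{g=1}^ke_{(U,g,I_{t,g})}.$$
At stages $2,\dots,d+2$ the reward is $Y-\iota$, where $Y\in\{-1,1\}$ is drawn independently given the state and action. Its mean is $\mathbf 1(a=1)x^\top\xi_t$ in the target and zero in the source. All other rewards are zero.

These rewards lie in $[-2,2]$. We compute with them as they stand and halve them at the end, which halves the regret. The features, the transitions and the source MDP do not depend on the unknowns.

**Lemma A.2.** After halving the rewards, each instance belongs to $\Omega_q(s,h)$. Before halving, a laboratory episode contributes at least $3\gamma/4$ to the sum in (8). Every episode that does not reach leaf $U$ contributes at least $\gamma^{d+1}v/4$.

*Proof.* Put $v_t=\gamma^{d+2-t}v/4$ for $2\le t\le d+1$, and $v_{d+2}=0$. Define
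$$c_{d+2}=-1,\qquad c_t=-1+\gamma\{c_{t+1}+(v_{t+1}+v)/4\}.$$
Since $v\le1/2$, every $c_t\le-1$. We claim that on both branches, for $2\le t\le d+2$,
$$Q_t^*(S,a)=c_t\iota+\mathbf 1(a=1)\,x^\top\xi_t+v_t\,z[U_{1:t-2}]\,\mathbf 1(a=U_{t-1}),\tag{12}$$
where the last term is absent at $t=d+2$.

The case $t=d+2$ is immediate. In the tree, the expected value on arrival at a leaf is $v/4$ at $U$ and zero elsewhere. Discounting backward gives (12) there.

For the laboratory, assume (12) at stage $t+1$. A new $z$-state has expected value $c_{t+1}+v_{t+1}/2$. A new $x$-state has expected value $c_{t+1}+v\Pr(\text{block }U\text{ is active})$. By (11),
$$\gamma\,\mathbb E[V_{t+1}^*\mid S,a]=\gamma\{c_{t+1}+(v_{t+1}+v)/4\}+v_t\,z[U_{1:t-2}]\,\mathbf 1(a=U_{t-1}).$$
Adding the mean reward proves (12).

At stage 1,
$$Q_1^*(S,a)=\gamma^{d+1}v/4\quad(a<M),\qquad Q_1^*(S,M)=\gamma\{c_2+(v_2+v)/4\}\le-3\gamma/4 .$$
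These values are linear in $w$ because $\iota=1$. They also show that a laboratory episode contributes at least $3\gamma/4+\gamma^{d+1}v/4$. A first wrong turn in the tree at stage $t$ contributes $\gamma^{t-1}v_t=\gamma^{d+1}v/4$.

Each $\theta_t$ has at most $M+k+1\le s$ nonzero entries. The reward shift is $e_1\otimes\xi_t$, whose $\ell_q$ norm is at most $h/2$ by (9). This proves (1). The same calculation with $\xi_t=0$ and $v=0$ shows that the source $Q^*$-function is sparse and linear.

It remains to check Assumption 4.1. Under $\pi_e$, the laboratory has probability $1/M$. Conditional on it, at stages $2,\dots,d+2$, the matrix $\mathbb E[\phi\phi^\top]$ is diagonal. Its entries are $1/2$ on $z$, $1/4$ on $x$, and $1$ elsewhere; here we use that (11) averages to $1/2$ under $\pi_e$. At the other stages, $\mathbb E[\phi\phi^\top]=I$. Therefore
$$\Sigma_t=M^{-1}I_M\otimes\mathbb E^{\pi_e}[\phi\phi^\top]\succeq(4M^2)^{-1}I.$$

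Under any policy, condition on the past, the type of the new state and its active blocks. At most one coordinate of $\phi$ is then fixed at $1$, and the others are zeros or independent signs. Thus $\mathbb E^\pi[\phi\phi^\top]\preceq I$, and $\phi$ is sub-Gaussian with an absolute constant. For $y=(y_1,\dots,y_M)$ we have $(y^\top w)^2\le\sum_a(y_a^\top\phi)^2$, so both properties pass to $w$. ∎

Fix a learner and include its random seed in its history. Let $\mathbb P_0$ be the law of the history when the target equals the source. Let $\mathbb P_u$ be the joint law of the indices and the history when $U=u$ and the $I_{t,g}$ are independent and uniform.

For a given $u$, stop at the end of the first episode by which the learner has entered the laboratory $n$ times or reached leaf $u$ at least $3N/(2K)$ times. If neither happens, stop after episode $N$. Let $\mathcal F_u$ be the stopped history. Since $\lceil3N/(2K)\rceil\le2n$, block $u$ is active in at most $3n$ of its episodes.

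**Lemma A.3.** The restrictions of $\mathbb P_u$ and $\mathbb P_0$ to $\mathcal F_u$ satisfy
$$\mathrm{KL}(\mathbb P_u\|\mathbb P_0)\le 3n(d+1)\,k\epsilon^2\,\frac{\exp(16n\epsilon^2)}{B}.$$

*Proof.* Apply the chain rule to the stopped history. The conditional laws differ only for a variable $Y$ drawn while block $u$ is active. The KL divergence of a sign with mean $m$ from a fair sign is at most $m^2$.

Reveal each state in two steps: first its type and active blocks, then its signs. Fix $t$, and consider the $i$th time that block $u$ is declared active at stage $t$, for $i\le3n$. Let $\bar\xi$ be the posterior mean of $\xi_t$ at that moment, or at the end of the stopped history if this comes first.

The signs and the ensuing action are conditionally independent of the indices, so they leave the posterior unchanged. The next $Y$ therefore has conditional mean $\mathbf 1(a=1)x^\top\bar\xi$. Averaging over the fresh signs bounds its contribution by $\mathbb E_u\|\bar\xi\|_2^2$. By conditional Jensen's inequality, this is at most $\mathbb E_u\|\mathbb E_u[\xi_t\mid\mathcal F_u]\|_2^2$. Summing over $i$ and $t$,
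$$\mathrm{KL}(\mathbb P_u\|\mathbb P_0)\le3n\,\epsilon^2\sum_{t=2}^{d+2}\sum_{g=1}^k\mathbb E_u\sum_{j=1}^B\mathbb P_u(I_{t,g}=j\mid\mathcal F_u)^2.\tag{13}$$

Fix $(t,g)$. Revealing all the other indices can only increase the last expectation, again by Jensen's inequality. Condition on them. Let $f_j$ be the density of the stopped history given $I_{t,g}=j$, and let $\bar f=B^{-1}\sum_jf_j$. By convexity of $y\mapsto1/y$, the expected sum of squared posterior probabilities is
$$\frac1{B^2}\sum_j\int\frac{f_j^2}{\bar f}\le\frac1{B^3}\sum_{j,j'}\int\frac{f_j^2}{f_{j'}}.\tag{14}$$

Along any history, $f_j$ and $f_{j'}$ differ in at most $3n$ conditional reward laws. At each such step the means satisfy $|m-m'|\le2\epsilon$ and $|m'|\le1/2$. The one-step likelihood ratio thus has conditional second moment
$$1+\frac{(m-m')^2}{1-m'^2}\le1+\frac{16\epsilon^2}3 .$$
Under $f_{j'}$, the squared likelihood ratio divided by the product of these moments is a martingale with mean one. Hence $\int f_j^2/f_{j'}\le\exp(16n\epsilon^2)$. Substituting in (14) and (13) proves the lemma. ∎

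*Proof of Proposition A.1.* We have $n\epsilon^2\le L/128$ and $d\le L+1$. By (9), the bound in Lemma A.3 is at most $3M^2(L+2)Lp^{-3/8}$, which is below $1/18$ for large $N$. Pinsker's inequality bounds the total variation distance on $\mathcal F_u$ by $1/6$.

Let $\mathcal E_u$ be the event that the stopped history has fewer than $3N/(2K)$ visits to leaf $u$. In a full run, at most $2K/3$ leaves can receive $3N/(2K)$ or more visits. Therefore
$$\frac1K\sum_u\mathbb P_0(\mathcal E_u)\ge\frac13,\qquad\text{and so}\qquad\frac1K\sum_u\mathbb P_u(\mathcal E_u)\ge\frac16 .$$

On $\mathcal E_u$, either the learner entered the laboratory $n$ times, or the stopped history contains all $N$ episodes. In the second case at least $N/4$ episodes missed leaf $u$, because $K\ge2$. By (8) and Lemma A.2, the regret averaged over the unknowns is at least
$$\frac16\min\Big\{\frac{3\gamma n}4,\;\frac{N\gamma^{d+1}v}{16}\Big\}.$$
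Apply (10) and halve the rewards. ∎

*Proof of Theorem 4.2.* Let $t$ attain the maximum in (3), and put $n_0=\max\{N/M^t,\Psi/2\}\le N$. Then
$$N\gamma^t\rho(n_0)\ge\min\{\Psi_t^{\rm free},\;\Psi_t^{\rm paid}-\Psi/2\}\ge\Psi/2 .$$
Take $d=\max\{1,t-2\}$ and $n=\min\{N,\lceil M^2n_0\rceil\}$. These satisfy the conditions of Proposition A.1, with $d\le t$ and $n\ge\Psi/2$.

Either $n=1$, in which case $\rho(n)=h$, or $n\le2M^2n_0$. In both cases (6) gives $\rho(n)\ge\rho(n_0)/(2M)$. The proposition now yields $\mathcal R^*\ge c\gamma\Psi$. A learner who knows the source can simulate source data, so the bound holds for every $N_{\rm src}$. ∎

### A.2 Proof of Theorem 4.3

Constants may now depend on $(M,\gamma,q,\lambda,\Lambda)$. Write $\Gamma=NM^T$.

**The policy class.** Since $|Q_t^*|\le H$, Assumption 4.1 gives $\|\theta_t\|_2\le H/\sqrt\lambda$. Let $\Theta$ be an $N^{-2}$-net, in $\ell_1$, of the $s$-sparse vectors in that ball. A coordinate grid gives $\log|\Theta|\le CsL$.

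Let $Q_\theta$ be $w^\top\theta$ clipped to $[-H,H]$. Let $\Pi$ consist of the deterministic greedy policies of sequences in $\Theta^T$, with a fixed rule for ties. Then $\log|\Pi|\le CTsL$. By (8), the best policy $\pi^\circ\in\Pi$ satisfies $J^*-J(\pi^\circ)\le2HN^{-2}$.

**Mixtures.** For $\pi\in\Pi$, let $\chi_{\pi,t}$ indicate that the first $t$ actions of a trajectory agree with $\pi$. For a distribution $\nu$ on $\Pi$, put
$$\bar\chi_{\nu,t}=\Big(1-\frac1N\Big)\sum_\pi\nu(\pi)\chi_{\pi,t}+\frac{M^{-t}}N\ge\frac1\Gamma .$$
Let $m_t$ be $M^t$ times the law of $(S_1,A_1,\dots,S_t,A_t)$ under $\pi_e$. With respect to $m_t$, this trajectory has density $\chi_{\pi,t}$ under $\pi$. It has density $\bar\chi_{\nu,t}$ when $\nu$ is played as in step 2 of Algorithm 1. Define
$$W_t(\pi,\nu)=\int\frac{\chi_{\pi,t}}{\bar\chi_{\nu,t}}\,dm_t .$$
Call $\nu$ *simple* if it is the empirical distribution of $\Gamma^6$ policies, with repetitions allowed.

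**Lemma A.4.** With probability at least $1-p^{-3}$, the source sample estimates all the following quantities within $N^{-2}$ in every coordinate, for every $t$:

1. $J_t^{(1)}(\pi)=\mathbb E^\pi R_t^{(1)}$ and $\mu_t(\pi)=\mathbb E^\pi w_t$, for $\pi\in\Pi$;
2. $\Sigma_t$ and $\beta_t=\mathbb E^{\pi_e}[w_tR_t^{(1)}]$;
3. $W_t(\pi,\nu)$, for $\pi\in\Pi$ and simple $\nu$;
4. for $\theta,\theta'\in\Theta$, with the maximum omitted at $t=T$,
$$D_t(\theta,\theta')=\mathbb E^{\pi_e}\big[w_t\{Q_\theta(S_t,A_t)-\gamma\max_aQ_{\theta'}(S_{t+1},a)-R_t^{(1)}\}\big].$$

*Proof.* Each coordinate is the mean of a known function of a source trajectory, bounded by $\Gamma^2$. In items 1 and 3 this function includes the weight $M^t\chi_{\pi,t}$. The logarithm of the number of functions is at most $C\Gamma^6TsL$. By Hoeffding's inequality and a union bound, $C\Gamma^{10}N^4TsL\le C\Gamma^{14}sL$ trajectories suffice. ∎

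Item 4 uses the re-targeted response of [4]. From now on we condition on a source sample satisfying Lemma A.4 and mark its estimates with hats.

**Lemma A.5.** For each $t$ and each nonempty $\Pi'\subseteq\Pi$, the learner can find a distribution $\nu_t$ on $\Pi'$ with $\max_{\pi\in\Pi'}W_t(\pi,\nu_t)\le4M^t$.

*Proof.* Let $\nu^*$ maximize $\int\log\bar\chi_{\nu,t}\,dm_t$ over distributions on $\Pi'$. The derivative toward the point mass at any $\pi\in\Pi'$ is nonpositive. Since $m_t$ has mass $M^t$, this gives $(1-1/N)W_t(\pi,\nu^*)\le M^t$.

Drawing $\Gamma^6$ policies independently from $\nu^*$ shows that some simple $\nu$ on $\Pi'$ satisfies
$$\int|\bar\chi_{\nu,t}-\bar\chi_{\nu^*,t}|\,dm_t\le M^t\Gamma^{-3}.$$
Both densities are at least $1/\Gamma$, so $W_t(\pi,\nu)\le3M^t$ for all $\pi\in\Pi'$. Take $\nu_t$ to minimize $\max_{\pi\in\Pi'}\hat W_t(\pi,\nu)$ over simple distributions on $\Pi'$. This loses at most $2N^{-2}$. ∎

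**Lemma A.6.** If $L/h^2<m\le N$, the learner can construct a finite subset $\mathcal N$ of the unit $\ell_1$ ball such that
$$L+\log|\mathcal N|\le Cm\rho(m)^2,\qquad\min_{\delta\in\mathcal N}\|\delta-\delta_t\|_2\le C\rho(m).$$

*Proof.* Suppose first that the middle term attains the minimum in (2). Put $\eta=\sqrt{L/m}<h$ and
$$\mathcal N=\{\delta\in(\eta\mathbb Z)^p:\|\delta\|_q\le h\}.$$
Rounding $\delta_t$ toward zero gives a member of $\mathcal N$ with squared error at most
$$\sum_j\min(\delta_{t,j}^2,\eta^2)\le h^q\eta^{2-q}=\rho(m)^2 .$$
A member of $\mathcal N$ has at most $(h/\eta)^q$ nonzero entries. Each has at most $2p/\eta\le p^2$ choices of position and value. Thus $L+\log|\mathcal N|\le CL(h/\eta)^q=Cm\rho(m)^2$.

Otherwise $m\rho(m)^2=sL$. For each $(\theta,\theta')\in\Theta^2$, place in $\mathcal N$ a minimizer of $\|\hat\Sigma_t\delta-\hat D_t(\theta,\theta')\|_\infty$ over the unit $\ell_1$ ball. Then $\log|\mathcal N|\le CsL$.

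For the pair nearest to $(\theta_t,\theta_{t+1})$, the Bellman equation and the shared transitions give $\|D_t(\theta,\theta')-\Sigma_t\delta_t\|_\infty\le2N^{-2}$. The criterion at $\delta_t$ is therefore at most $4N^{-2}$. The corresponding minimizer $\delta$ satisfies $\|\Sigma_t(\delta-\delta_t)\|_\infty\le10N^{-2}$. As $\|\delta-\delta_t\|_1\le2$, we obtain $\lambda\|\delta-\delta_t\|_2^2\le20N^{-2}$. Now use (6). ∎

The next lemma controls the error for all policies at once. Its union bound involves only the net for a single stage.

**Lemma A.7.** Let $(g_i)$ be a family of vectors with $\|g_i\|_2\le\Lambda$, and suppose the learner knows $\hat g_i$ with $\|\hat g_i-g_i\|_\infty\le2/N$. Suppose that each of $n\le N$ i.i.d. episodes yields, for every $i$, a statistic with mean within $2/N$ of $g_i^\top\delta_t$ and variance at most $\sigma^2$, where $\sigma\ge1$. Then there is an estimator with $\|\hat\delta_t\|_1\le1$ such that, with probability at least $1-p^{-3}$,
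$$\sup_i|g_i^\top(\hat\delta_t-\delta_t)|\le C\rho(n/\sigma^2).$$

*Proof.* Write $m=n/\sigma^2$ and $\|\Delta\|_*=\sup_i|g_i^\top\Delta|\le\Lambda\|\Delta\|_2$. If $\rho(m)=h$, return zero. Otherwise take $\mathcal N$ from Lemma A.6 and put
$$\kappa=3L+2\log|\mathcal N|\le Cm\rho(m)^2.$$
If $\lceil8\kappa\rceil>n$, then $\rho(m)$ is bounded below by a constant, and zero again suffices.

In the remaining case we use the median-of-means bound [15]. For $\kappa\ge1$ and $\lceil8\kappa\rceil\le n$, it estimates the mean of $n$ i.i.d. variables of variance at most $\sigma^2$ within $C\sigma\sqrt{\kappa/n}$, with probability at least $1-e^{-\kappa}$.

For each pair $\delta,\delta'\in\mathcal N$, select an index maximizing $|\hat g_i^\top(\delta-\delta')|$ to within $1/N$. This index satisfies
$$|g_i^\top(\delta-\delta')|\ge\|\delta-\delta'\|_*-9/N.\tag{15}$$
Let $Z_i$ be the median-of-means estimate for each selected index. At most $|\mathcal N|^2$ indices are selected. With probability at least $1-p^{-3}$, all of them therefore satisfy $|Z_i-g_i^\top\delta_t|\le C\rho(m)$, where (6) absorbs the bias.

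Choose $\hat\delta_t\in\mathcal N$ to minimize the maximum of $|\hat g_i^\top\delta-Z_i|$ over the selected indices. At the net point $\delta^\circ$ nearest to $\delta_t$, this criterion is at most $C\rho(m)$. The same then holds at $\hat\delta_t$. Applying (15) to these two points gives $\|\hat\delta_t-\delta^\circ\|_*\le C\rho(m)$, and the triangle inequality finishes the proof. ∎

*Proof of Theorem 4.3.* The value of a policy is
$$J(\pi)=\sum_t\gamma^{t-1}\{J_t^{(1)}(\pi)+\mu_t(\pi)^\top\delta_t\}.$$
Define $\hat J$ by substituting estimates for $J_t^{(1)}$, $\mu_t$ and $\delta_t$.

**Exploration.** Apply Lemma A.7 to the vectors $g_y=\Sigma_ty$ with $\|y\|_2\le1$ and $\|y\|_1\le2N$. Use $\hat g_y=\hat\Sigma_ty$ and the statistics $y^\top(w_tR_t-\hat\beta_t)$, whose variances are at most $\Lambda$.

If $\Delta=\hat\delta_t-\delta_t$ has $\|\Delta\|_2\ge1/N$, then $y=\Delta/\|\Delta\|_2$ is admissible and $g_y^\top\Delta\ge\lambda\|\Delta\|_2$. In either case, $\|\Delta\|_2\le C\rho(n_e)$. Since $\|\mu_t(\pi)\|_2\le\sqrt\Lambda$,
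$$\max_{\pi\in\Pi}|\mu_t(\pi)^\top(\hat\delta_t-\delta_t)|\le C\rho(n_e).\tag{16}$$

**Elimination.** In phase $j$, condition on the past. Choose $\nu_t$ by Lemma A.5 with $\Pi'=\Pi_j$, and put $\nu=\sum_t\omega_t\nu_t$. For $t\in\mathcal T$, apply Lemma A.7 to $\{\mu_t(\pi):\pi\in\Pi_j\}$ with the statistics
$$\frac{\chi_{\pi,t}}{\bar\chi_{\nu,t}}R_t-\hat J_t^{(1)}(\pi).$$
Their means are within $N^{-2}$ of $\mu_t(\pi)^\top\delta_t$. Since $\bar\chi_{\nu,t}\ge\omega_t\bar\chi_{\nu_t,t}$, their variances are at most $W_t(\pi,\nu)\le4M^t/\omega_t$. Hence
$$\max_{\pi\in\Pi_j}|\mu_t(\pi)^\top(\hat\delta_t-\delta_t)|\le C\rho(\omega_t2^jM^{-t}).\tag{17}$$

The total failure probability of Lemma A.4, (16) and (17) is at most $\{1+T(2+\log_2N)\}p^{-3}\le1/N$. Outside this event, and for $C_1$ large enough, we have $|\hat J-J|\le\mathrm{err}(1)$ on $\Pi$ after exploration. Likewise $|\hat J-J|\le\mathrm{err}(2^j)$ on $\Pi_j$ after phase $j$. Thus $\pi^\circ$ is never eliminated, and every policy in $\Pi_j$ has value within $4\,\mathrm{err}(2^{j-1})$ of $J(\pi^\circ)$.

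By (6), $\mathrm{err}(m)\le\sqrt{N/m}\,\mathrm{err}(N)$ for $m\le N$. The failure event, the discretization and the occasional use of $\pi_e$ together cost at most $CH$ in expectation. Therefore
$$\mathrm{Regret}_N\le2Hn_e+CH+\sum_{j\ge1:\,2^{j-1}\le N}2^{j+2}\,\mathrm{err}(2^{j-1})\le CH\Psi+CN\,\mathrm{err}(N).\tag{18}$$

**Summing over stages.** We first show that $\psi_t\le\Psi$ for every $t$. This is immediate if $\Psi_t^{\rm free}\le\Psi$. Otherwise $\Psi_t^{\rm paid}\le\Psi$, so its minimizer satisfies $n\le n_e$, and $\psi_t\le N\gamma^t\rho(n)\le\Psi$.

The stages outside $\mathcal T$ form a final segment of $[T]$. On this segment, (6) gives $\psi_t=N\gamma^t\rho(n_e)$. These terms decrease by the factor $\gamma$, so their sum is at most $H\Psi$.

On $\mathcal T$, (6) and the choice of $\omega$ give
$$\sum_{t\in\mathcal T}N\gamma^t\rho(n_e\vee\omega_tNM^{-t})\le\sum_{t\in\mathcal T}\omega_t^{-1/2}\psi_t=\Big(\sum_{t\in\mathcal T}\psi_t^{2/3}\Big)^{3/2}.\tag{19}$$
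For $t\in\mathcal T\setminus\{1\}$, the number $\psi_t$ is the $t$th term of one of two geometric sequences, with ratios $\gamma M^{(2-q)/4}$ and $\gamma M^{1/2}$.

If $\gamma$ is not critical, neither ratio is one. In each sequence, the $2/3$ powers of the terms not exceeding $\Psi$ then sum to at most $C\Psi^{2/3}$. So (19) is at most $C\Psi$. If $\gamma$ is critical, (19) is at most $|\mathcal T|^{3/2}\Psi$, and $|\mathcal T|\le T\wedge(1+\log_2N)$. Substitution in (18) proves the theorem. ∎

### A.3 Proof of Corollary 4.4

In both regimes $\zeta\le1$ and
$$\rho(n)\le(N\zeta/n)^{1/b},\quad\text{with equality for }N\zeta^{1/b}\le n\le N.\tag{20}$$
In (a), equality follows from $\zeta\le h^6$ and $h^2N\le s^2L$. In (b), it follows from $N\zeta^{1/2}\ge s^2L$.

Using (20), and taking $n=N(\gamma^{bt}\zeta)^{1/(b+1)}$ in $\Psi_t^{\rm paid}$, we get
$$\Psi_t^{\rm free}\le N\{(M\gamma^b)^t\zeta\}^{1/b},\qquad\Psi_t^{\rm paid}\le2N(\gamma^{bt}\zeta)^{1/(b+1)}.\tag{21}$$
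Conversely, (7) gives, for every $t\in[T]$,
$$\Psi\ge\min\{NM^{-t},\;N\gamma^t\rho(NM^{-t})\}.\tag{22}$$
If $M\gamma^b\le1$, the first bound in (21) and (22) at $t=1$ prove the claim.

Suppose $M\gamma^b>1$, so that $M\gamma^b=M^{\alpha-b}$. Put $t_*=\alpha^{-1}\log_M(1/\zeta)$. Then
$$\{(M\gamma^b)^{t_*}\zeta\}^{1/b}=(\gamma^{bt_*}\zeta)^{1/(b+1)}=M^{-t_*}=\zeta^{1/\alpha}.$$
The first bound in (21) increases with $t$ and the second does not increase. This gives the stated upper bound.

For the lower bound, if $T\le t_*$, apply (22) at $t=T$, where (20) is an equality. If $T>t_*$, apply it at $t=\max\{1,\lceil t_*\rceil\}$. Since $t_*\le t\le t_*+1$, this gives
$$\Psi\ge\min\{NM^{-t_*-1},\;N\gamma^{t_*+1}\rho(NM^{-t_*})\}=\min\{M^{-1},\gamma\}\,N\zeta^{1/\alpha}.\qquad∎$$
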